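\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{a4wide}
\newcommand{\ag}{\mathrm{ag}}

\title{Deciding Successful Formulas:\\ the Two-term Case is PSPACE-complete with 33 Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A formula of Public Announcement Logic (PAL) is successful if it is still true after it has been announced. Saraf and Sourabh proposed to study success in multi-agent S5 by reducing it to Boolean combinations of single terms, which are strings of epistemic operators applied to a propositional formula. We show that two terms and one letter are enough: for any fixed set of at least 33 agents, success of an implication between two single terms is PSPACE-complete. Hence every PAL formula without common knowledge can be translated in polynomial time into such an implication, which is successful iff the original formula is. With two agents, by contrast, success of a length-$n$ Boolean combination of $r$ terms ending in literals is decidable in time $n^{O(r+\log n)}$. We also show that, with two or more agents, no logically equivalent normal form of this kind exists.
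\end{abstract}

\section{Introduction}
Public Announcement Logic, introduced by Plaza \cite{plaza}, describes what agents know after a true statement has been made to all of them. An announcement deletes the worlds in which it is false. We refer to \cite{DEL} for background. Throughout, we work in S5 and without the common knowledge operator.

Deleting worlds changes what is known, so a statement can be made false by its own announcement. The standard example is the Moore sentence $p\land\neg Kp$. Formulas to which this never happens are called successful \cite{secret}. Holliday and Icard \cite{holliday} characterized them for one agent, where every formula is equivalent to one without nested operators.

Saraf and Sourabh \cite{SS} took up the multi-agent case, starting from \emph{single terms} such as $K_aL_bp$, where $L_b$ is the dual of $K_b$. Their paper ends with a two-step plan. The first step is to bring every formula into a conjunctive or disjunctive normal form of single terms, either up to equivalence or at least preserving success and failure. The second is to classify these normal forms. They leave open whether the first step is possible.

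We answer that question and determine how hard the second step is. Our main result is that a single binary connective already carries the whole difficulty of deciding success.

\begin{theorem}\label{main}
Fix a set of at least $33$ agents and one letter $p$. Given two strings $X,X'$ of operators $K_i,L_i$, it is PSPACE-complete to decide whether $Xp\to X'p$ is successful.
\end{theorem}

The formula $Xp\to X'p$ is a disjunction of two single terms. So the success-preserving normal form exists and can be computed in polynomial time, if we allow 33 agents (Corollary~\ref{normal}). The hardness is specific to success, since validity of the same implications is decidable in polynomial time (Proposition~\ref{valid}). The normal form cannot be made logically equivalent to the original formula (Proposition~\ref{noequiv}).

For satisfiability, two agents are as hard as any larger number \cite{HM}. Our problem behaves differently. With two agents, success of a length-$n$ Boolean combination of $r$ terms ending in literals is decidable in time $n^{O(r+\log n)}$ (Theorem~\ref{two}). Thus Theorem~\ref{main} fails for two agents, unless all of PSPACE can be decided in quasi-polynomial time. The reason is that in S5 a later operator $K_i$ can walk back over the step made for an earlier $L_i$, and with two agents this erases most of the information that a term can store. To keep that information with a fixed number of agents, we prove a combinatorial lemma about stacks that read a common word (Lemma~\ref{schedule}).

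Section 2 fixes notation and recalls earlier work. Section 3 proves Theorem~\ref{main}, and Section 4 treats two agents. Section 5 contains the results on validity and on equivalent normal forms, and Section 6 discusses what remains open. The combinatorial lemma is proved in the appendix.

\section{Preliminaries and Previous Work}
The language $\mathcal L_{\mathrm{PAL}}$ is given by
\[\phi := p \mid \neg\phi \mid \phi\land\phi \mid \phi\lor\phi \mid K_i\phi \mid [\phi]\phi ,\]
and $L_i\phi$ abbreviates $\neg K_i\neg\phi$. A model $M=(W,R_i,V)$ has an equivalence relation $R_i$ for each agent $i$. The formula $K_i\phi$ holds at $w$ if $\phi$ holds throughout the $i$-class of $w$. We write $M|_\phi$ for the restriction of $M$ to the worlds satisfying $\phi$, and say that these worlds \emph{survive}. The formula $[\phi]\psi$ holds at $w$ if $M,w\models\phi$ implies $M|_\phi,w\models\psi$.

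\begin{definition}[\textbf{Successful and super-successful formulas}]
A formula $\phi$ is successful if $[\phi]\phi$ is valid. It is super-successful \cite{holliday} if $M,w\models\phi$ implies $M',w\models\phi$ for every submodel $M'$ of $M$ that contains $M|_\phi$.
\end{definition}

\begin{definition}[\textbf{Prefixes and single terms}]
A prefix is a finite string of operators $K_i,L_i$. A single term \cite{SS} is a formula $X\alpha$, where $X$ is a prefix and $\alpha$ is propositional. Its dual is obtained by exchanging $K$ and $L$ and negating $\alpha$. The fragment $\mathcal L_{\mathrm{mterm}}$ consists of the Boolean combinations of single terms, and $\mathcal L_{\mathrm{2term}}$ of the formulas $Xp\to X'p$ for one fixed letter $p$.
\end{definition}

Validity in $\mathcal L_{\mathrm{PAL}}$ is in PSPACE \cite{lutz}, and therefore so is success. For unrestricted multi-agent formulas, success is PSPACE-complete \cite{holliday}. Saraf and Sourabh study terms in which no agent is repeated, conjunctions of two such terms, and some terms with repeated agents. More recently, Yamada \cite{yamada} has studied announcements as operators on models, where success is idempotence. The effect of restricting connectives on modal satisfiability is studied in \cite{poor}. We know of no earlier hardness result for success with a bounded number of binary connectives.

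We use the usual evaluation game for a term $Xp$. Reading $X$ from the left, Verifier moves within the current $i$-class at each $L_i$, and Falsifier does so at each $K_i$. Staying is always allowed. Verifier wins if $p$ holds at the last world.

For a word $\sigma=i_1\ldots i_k$ of agents, let $\sigma^R$ be its reversal, $K_\sigma=K_{i_1}\ldots K_{i_k}$ and $L_\sigma=L_{i_1}\ldots L_{i_k}$. A world is \emph{$\sigma$-reachable} from $w$ if it can be reached by moves of $i_1,\ldots,i_k$ in this order. By reflexivity, it is then also reachable along any word that has $\sigma$ as a subsequence. We write $\ag(X)$ for the word of agents in a prefix $X$.

\begin{lemma}\label{local}
\begin{enumerate}[(i)]
\item If a submodel contains every world that is $\ag(X)$-reachable from $w$, then $Xp$ has the same truth value at $w$ in the submodel as in the model.
\item If $\ag(X)^R$ is a subsequence of $\sigma$, then $L_\sigma\neg Xp$ is super-successful.
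\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the two evaluation games are the same. For (ii), take a path along $\sigma$ from $w$ to a world $v$ satisfying $\neg Xp$. The world $v$ is $\sigma$-reachable from every world on this path. By symmetry, it is also $\sigma$-reachable from every world that is $\ag(X)$-reachable from $v$. So all these worlds satisfy $L_\sigma\neg Xp$. A submodel that contains them keeps the path, and by (i) it keeps $\neg Xp$ true at $v$. \qed
\end{proof}

Call a prefix $X$ \emph{factive} if $X\psi\to\psi$ is valid for all $\psi$. Products of factive prefixes are factive. For any prefix $X$, put $X^\circ=XK_{\lambda^R}$, where $\lambda$ lists in order the agents of the $L$ operators of $X$.

\begin{lemma}\label{factive}
Every suffix of $X^\circ$ is factive.
\end{lemma}
\begin{proof}
Prefixes are monotone. Delete the $K$ operators that come from $X$, using $K_i\psi\to\psi$. Cancel the $L$ operators from right to left, using $L_iK_i\psi\to\psi$. Then delete the remaining $K$ operators. \qed
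\end{proof}

\section{Success in $\mathcal L_{\mathrm{2term}}$}
We reduce from the truth problem for quantified Boolean formulas. The idea is that every world deleted by the announcement of $\pi\to\theta$ satisfies $\pi$. We arrange that whenever a deletion threatens $\theta$, the term $\pi$ supplies replacement witnesses nearby. Enough of these witnesses are guaranteed to survive exactly when the quantified formula is true.

\subsection{The reduction}
\begin{definition}[\textbf{Schedule}]
Consider a word in which every position has an owner in $\{0,1,\ldots,n\}$. Player $i\ge1$ reads the word with an initially empty stack. At a position that he owns, he pushes its letter. At any other position, he pops one letter if his top letter equals the letter read. The word is a schedule for $n$ players if it factors as $s_1\ldots s_n$, where $s_i$ begins with the first position owned by $i$, and no player ever pops the first letter that he pushed.
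\end{definition}

\begin{example}
With $n$ different letters, each player can push one letter of his own. With a single letter, player $i$ can push $2^{n-i}$ copies of it. We need a fixed alphabet and polynomial length at the same time.
\end{example}

\begin{lemma}\label{schedule}
A schedule for $n$ players over an alphabet of $17$ letters can be computed in time polynomial in $n$.
\end{lemma}
The proof is in the appendix. Let $\Sigma$ be this alphabet. Our 33 agents are the elements of $\Sigma$ together with
\[\#,\quad a,\ b,\quad c_0,\ c_1,\ c_2,\quad d,\ e,\ f,\ g,\ h,\ t,\quad y,\ y',\ z,\ z'.\]

Let $Q=Q_1x_1\ldots Q_nx_n\,(C_1\land\ldots\land C_m)$ be a quantified Boolean formula with clauses $C_j$. We may assume that each $x_i\lor\neg x_i$ is one of the clauses. Fix a schedule $s_1\ldots s_n$. We use the following notation.
\begin{itemize}
\item $F=K_eK_f$.
\item $\widehat L_\sigma$ is $L_\sigma$ with $K_y$ inserted after each operator.
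\item $\bar s_k$ is $s_k$ with $\#$ inserted before each letter.
\item $\gamma_j=(c_0c_1)^j(c_0c_2)^{m-j}$ for $1\le j\le m$.
\item For $i\le k$, the prefix $U_{i,k}$ is obtained from $s_k$ by replacing each letter $\xi$ with $\widehat L_{\#\xi}$ if player $i$ owns its position, and with $K_{\#\xi}$ otherwise.
\item For a literal $\ell$, let $D_{\ell,j}=(\widehat L_{\gamma_j}K_dK_y)^\circ$ if $\ell\in C_j$. Otherwise $D_{\ell,j}$ is empty.
\item If $x_i$ is universal, let $O_{x_i}=L_a$ and $O_{\neg x_i}=L_b$. If $x_i$ is existential, let $O_{x_i}=O_{\neg x_i}=\widehat L_b$.
\end{itemize}
For $\ell\in\{x_i,\neg x_i\}$ put
\[B_\ell=O_\ell\,U_{i,i}\prod_{k=i+1}^n(FK_aK_bU_{i,k})\prod_{j=1}^m(FD_{\ell,j}K_{\gamma_j}K_d).\]
Products are concatenations, and the product over the $2n$ literals below is taken in any fixed order. Define
\begin{align*}
T&=L_gL_h\prod_{k=1}^n(FL_aL_bL_{\bar s_k})\prod_{j=1}^m(FL_{\gamma_j}L_d)\;FK_zK_{z'},\\
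N&=\prod_{k=1}^n(FK_aK_bK_{\bar s_k})\prod_{j=1}^m(FK_{\gamma_j}L_d)\;FK_z,\\
H&=L_hF^{n+m+1}K_z,\\
Z&=K_yK_h\,N^\circ\Big(\prod_\ell B_\ell^\circ\Big)K_{y'}\,H^\circ K_{z'},\qquad\qquad P=L_gZK_g.
\end{align*}
Finally, let
\[\pi=K_bK_tK_{\ag(P)^R}Pp,\qquad \theta=L_aK_yK_{y'}Tp,\qquad \phi=\pi\to\theta .\]
The formula $\phi$ lies in $\mathcal L_{\mathrm{2term}}$ and is computable from $Q$ in polynomial time. We call the factors of the first product in $T$ \emph{rounds}, and those of the second \emph{phases}. Round $i$ chooses the value of $x_i$, and phase $j$ checks the clause $C_j$.

\begin{lemma}\label{entail}
\begin{enumerate}[(i)]
\item $Pp$ entails $Tp$.
\item Every suffix of $Pp$ that begins with $K_y$ entails $\theta$.
\item The suffix of $Pp$ that begins with the last $F$ of $N$ entails $FK_zK_{z'}p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The term $H^\circ K_{z'}K_gp$ entails $L_hF^{n+m+1}K_zK_{z'}p$. By reflexivity we may insert further $L$ operators, so this entails $Tp$, with or without $L_g$ in front. All three claims now follow by deleting factive factors, using Lemma~\ref{factive}. \qed
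\end{proof}

\subsection{True instances}
\begin{lemma}\label{game}
Suppose that $Q$ is true, $w$ survives the announcement of $\phi$, and $M,w\models Pp$. Then $M|_\phi,w\models Tp$.
\end{lemma}
\begin{proof}
We give a strategy for Verifier in the game for $Tp$ in $M|_\phi$. She keeps a list of suffixes of $Pp$, all true \emph{in $M$} at the current world. A suffix $K_i\psi$ can be advanced to $\psi$ along any $i$-move, including staying. A suffix $L_i\psi$ can be advanced by moving to a witness. By Lemma~\ref{entail}(ii), the witnesses for operators in a factor $\widehat L_\sigma$ always survive.

At $L_g$ she moves to a witness of $ZK_gp$, which survives because $Z$ begins with $K_y$. At $L_h$ she stays. Her list now consists of the \emph{main suffix}, which begins with $N$. She will add one suffix in each round. At the start of each round or phase, every suffix on the list begins with the corresponding $F$.

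\emph{Round $i$.} Falsifier's two moves advance all suffixes past $F$. By Lemma~\ref{factive}, the main suffix now entails the suffix beginning with $B_\ell$, for every $\ell$. Verifier chooses $\ell_i\in\{x_i,\neg x_i\}$, regards it as true, and adds the suffix beginning with $B_{\ell_i}$ to her list. She chooses as follows.
\begin{itemize}
\item If $x_i$ is existential, she follows a winning strategy for $Q$.
\item If $x_i$ is universal and $\theta$ holds at the current world, she chooses $x_i$. The whole $a$-class survives, since $\theta$ begins with $L_a$.
\item If $x_i$ is universal and $\theta$ fails, she chooses $\neg x_i$. The current world survives, so $\pi$ fails there. The whole $b$-class survives, since $\pi$ begins with $K_b$.
\end{itemize}
In each case the witness for $O_{\ell_i}$ survives. She moves to it at one of the operators $L_a,L_b$ and stays at the other. The older suffixes advance past $K_aK_b$.

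She then goes through $\bar s_i$. Consider a position of $s_i$ with letter $\xi$ and owner $k$; necessarily $k\le i$. If $k=0$, she stays twice. Otherwise the suffix of $\ell_k$ begins with $\widehat L_{\#\xi}$, and she moves to its two witnesses in turn. All the other suffixes begin with $K_{\#\xi}$ and advance.

\emph{Phase $j$.} Some chosen literal $\ell$ lies in $C_j$. After Falsifier's moves, Verifier makes a copy of the suffix of $\ell$, which begins with $\widehat L_{\gamma_j}K_dK_y$. From the suffixes of $\ell_1,\ldots,\ell_n$ she deletes the factive factors $D_{\ell_i,j}$. She follows the witnesses of the copy along $\gamma_j$, while all the other suffixes advance past $K_{\gamma_j}$. The copy now begins with $K_dK_y$, so the whole current $d$-class survives. She moves to the witness for the operator $L_d$ of the main suffix and discards the copy.

After the last phase, $FK_zK_{z'}p$ holds in $M$ by Lemma~\ref{entail}(iii). This term has only $K$ operators, so it also holds in $M|_\phi$. It is all that remains of $Tp$, so Verifier wins. \qed
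\end{proof}

\begin{proposition}\label{yes}
If $Q$ is true, then $\phi$ is successful.
\end{proposition}
\begin{proof}
Let $M,w\models\phi$. If $\neg\pi$ holds at $w$, it still holds there in $M|_\phi$, by Lemma~\ref{local}(ii). Otherwise some $w'$ in the $a$-class of $w$ satisfies $K_yK_{y'}Tp$. This world satisfies $\theta$ and survives. Let $v$ be $yy'$-reachable from $w'$ in $M|_\phi$. Then $M,v\models Tp$, and it suffices to show $M|_\phi,v\models Tp$.

If every world that is $\ag(T)$-reachable from $v$ survives, apply Lemma~\ref{local}(i). Otherwise one such world $v'$ is deleted, and so satisfies $\pi$. The word $\ag(T)=gh\,\ag(N)\,z'$ is a subsequence of $\ag(P)$. Hence $v$ is $\ag(P)^R$-reachable from $v'$, and $M,v\models Pp$. Now apply Lemma~\ref{game}. \qed
\end{proof}

\subsection{False instances}
The counter-model is built around a tree. Its \emph{labels} are the occurrences of $L$ operators in $Z$, each with its agent, together with one label $\mathsf e$ of agent $e$ and two labels $\mathsf f_a,\mathsf f_b$ of agent $f$. The \emph{tree worlds} are the finite sequences of labels, and the root $w_0$ is the empty sequence. If the label $o$ has agent $i$, then $w$ is joined to $wo$ by an $i$-edge labelled $o$. In the tree, and in the model below, the $i$-classes are the connected components of the $i$-edges.

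The \emph{branch} of $w$ is the path from $w_0$ to $w$. A \emph{block} of a branch is a maximal stretch of edges with the same agent. An $i$-move can only add, change or remove a final block of $i$-edges.

\begin{definition}[\textbf{Run}]
A run starts at $w_0$ and executes an initial part of $Z$ in the tree. At $K_i$ it moves to any world of the current $i$-class. At an occurrence $o$ of an $L$ operator it moves from $w$ to $wo$.
\end{definition}

\begin{lemma}\label{confine}
Suppose that a run stands at $w$.
\begin{enumerate}[(i)]
\item If its next operator is the $K_z$ of $H$, then the branch of $w$ contains an $h$-edge.
\item If its next operator is the $K_z$ of $N$, then the branch contains the $m$ edges that the run took for the operators $L_d$ of $N$.
\item If its next operator is the $K_y$ following $K_d$ in $D_{\ell,j}$, then the branch contains the edge that the run took for $O_\ell$, directly followed by a $\#$-edge.
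\end{enumerate}
\end{lemma}
\begin{proof}
Maintain a stack along the run. At an $L$ operator, push the edge taken. At $K_i$, pop edges as long as the top one is an $i$-edge. The edges on the stack always lie on the current branch, in their order on the stack. Indeed, an $L$ step extends the branch. After $K_i$ the top edge, if there is one, is not an $i$-edge, so the move has affected neither it nor the earlier ones.

Claim (i) follows because $H$ contains no $K_h$, and (ii) because $N$ contains no $K_d$.

For (iii), consider the part of the stack above the edge of $O_\ell$, where $\ell$ is a literal of $x_i$. Each position owned by player $i$ pushes a $\#$-edge and then a $\Sigma$-edge. Any other position contributes $K_\#K_\xi$. This exposes the top $\Sigma$-edge, pops it iff its agent is $\xi$, and stops at the $\#$-edge beneath it. No other operator of $B_\ell$ pops a $\Sigma$-edge. So the $\Sigma$-edges behave exactly like the stack of player $i$, and the first of them is never popped. The $\#$-edge and the edge of $O_\ell$ beneath it therefore stay on the stack too. These two are adjacent, since the tree has no $y$-edges. \qed
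\end{proof}

Let $S_y$ be the set of worlds at which some run stands with next operator $K_y$. Define $S_z$ in the same way. The model $M$ consists of the tree and the following new worlds.
\begin{enumerate}
\item Each tree world outside $S_y$ whose last label is neither $\mathsf e$ nor $\mathsf f_a$ gets a \emph{$y$-tail}, that is, a path made of a $y$-edge followed by a $y'$-edge. Note that $w_0\in S_y$.
\item Each tree world outside $S_z$ gets a \emph{$z$-tail}, made of a $z$-edge followed by a $z'$-edge.
\item Each tree world with last label $\mathsf f_b$ gets a $t$-edge to a new world.
\item Two worlds $u,u'$ are added, with a $y$-edge from $u$ to $u'$ and a $y'$-edge from $u'$ to $w_0$.
\item The far ends of the paths in 1--3 are called \emph{bad}. Every world so far that is neither bad nor $w_0$ gets a $g$-edge to a new world, its \emph{companion}.
\end{enumerate}
The letter $p$ is false exactly at the bad worlds.

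\begin{lemma}\label{truth}
The terms $Pp$ and $Tp$ are false at the bad worlds of $M$ and true at all other worlds.
\end{lemma}
\begin{proof}
The only edge at a bad world has agent $y'$, $z'$ or $t$. Verifier never moves for these agents, so Falsifier wins by staying.

For the other worlds it suffices to treat $Pp$, by Lemma~\ref{entail}(i). At a world with a companion, or at the companion itself, Verifier chooses the companion at $L_g$. The play stays there throughout $Z$, and the final $K_g$ reaches no bad world.

At $w_0$ she plays as a run does. Such a play meets $K_y$ only at worlds without a $y$-tail, and $K_z$ only at worlds without a $z$-tail. So during $Z$ it can leave the tree only by going from $w_0$ to $u'$ at $K_{y'}$, and then it stays at $u'$ for the rest of $Z$. Again it does not end at a bad world. \qed
\end{proof}

In $\ag(P)^R$ no $y$ precedes $y'$, no $z$ precedes $z'$, and $t$ does not occur. Lemma~\ref{truth} therefore gives the following facts about $M$.
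\begin{itemize}
\item $\theta$ holds at tree worlds without a $y$-tail, at midpoints of $z$-tails, and at $u,u'$ and their companions. It fails at a tree world if every world in its $a$-class has a $y$-tail.
\item $\pi$ fails at bad worlds and at worlds with last label $\mathsf f_b$. It holds at a tree world if no world in its $b$-class has last label $\mathsf f_b$.
\end{itemize}
Call an occurrence of an $L$ operator \emph{guarded} if it is directly followed by $K_y$. The unguarded occurrences in $Z$ are those of $L_a,L_d,L_h$, and the $L_b$ in $O_{\neg x_i}$ for universal $x_i$. The \emph{top} of a class in the tree is its world nearest to $w_0$.

\begin{lemma}\label{survive}
Let $w$ be a surviving tree world whose last label is an unguarded occurrence of $L_i$. Then $i\ne h$. If $i=d$, then $w\in S_y$. If $i=b$, the top of the $b$-class of $w$ has last label $\mathsf f_b$. If $i=a$, the top of the $a$-class of $w$ does not have last label $\mathsf f_b$.
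\end{lemma}
\begin{proof}
Each $K_y$ in $Z$ is the first operator of $Z$, or follows a guarded occurrence, or follows the $K_d$ of some $D_{\ell,j}$. So the last label of a world in $S_y\setminus\{w_0\}$ is guarded or has agent $d$. In particular, worlds entered by an $a$-edge have $y$-tails, and so do worlds with last label $\mathsf f_b$.

By the facts above, a tree world can therefore survive only if the top of its $a$-class has no $y$-tail, or the top of its $b$-class has last label $\mathsf f_b$. Since $w$ is the top of its own class for every agent other than $i$, the four claims follow. \qed
\end{proof}

\begin{proposition}\label{no}
If $Q$ is false, then $\phi$ is unsuccessful.
\end{proposition}
\begin{proof}
The world $u$ survives. The only worlds that are $bt\,\ag(P)^R$-reachable from $u$ are $u,u'$ and their companions. All four survive, so $Pp$ still holds at them, and $M|_\phi,u\models\pi$. We show that Falsifier wins the game for $\theta$ at $u$ in $M|_\phi$.

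\emph{The strategy.} Verifier must stay at $L_a$, and Falsifier moves through $u'$ to $w_0$. Verifier must stay at $L_g$, and by Lemma~\ref{survive} also at $L_h$. At each $F$, Falsifier appends $\mathsf e$ and then $\mathsf f_a$ or $\mathsf f_b$ to the current world. All these worlds survive. Let $w_i$ be the world reached after $L_aL_b$ in round $i$.

Falsifier builds an assignment as the play proceeds. If $x_i$ is universal, he takes its value from a strategy that falsifies $Q$. In round $i$ he then uses $\mathsf f_a$ for true and $\mathsf f_b$ for false. At all other occurrences of $F$ he uses $\mathsf f_b$. If $x_i$ is existential, he regards it as false iff the last label of $w_i$ is the $L$ operator of $O_{\neg x_i}$. The resulting assignment falsifies some clause. Moreover:
\begin{quote}
$(*)$ If $\ell$ is a literal of $x_i$ and the last label of $w_i$ is the $L$ operator of $O_\ell$, then $\ell$ is true.
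\end{quote}
For existential variables this holds by definition, and for universal variables by Lemma~\ref{survive}.

Let $w^*$ be the world reached after the last $F$. If $w^*\notin S_z$, Falsifier follows its $z$-tail, which survives, and wins. We assume $w^*\in S_z$ and derive that all clauses are true.

\emph{The branch.} Verifier cannot remove $e$-edges or $f$-edges. So the agents along the branch of $w^*$ form a word
\[ef\,\beta_1\,ef\,\beta_2\ldots ef\,\beta_{n+m}\,ef,\]
where $\beta_i\in a^*b^*(\Sigma\cup\{\#\})^*$ for $i\le n$, and $\beta_{n+j}\in\{c_0,c_1,c_2\}^*d^*$. Each $f$-edge here is a block by itself. Along any run, the number of $f$-blocks on the current branch can grow only at $K_f$, and then by at most one.

There is no $h$-edge on the branch. By Lemma~\ref{confine}(i) and (ii), some run reaches $w^*$ just before the $K_z$ of $N$, and the edge of its $j$th $L_d$ lies on the branch. This run executes $K_f$ exactly $n+j$ times before that edge and $m+1-j$ times after it. The branch has $n+m+1$ $f$-blocks, so the edge lies in $\beta_{n+j}$. Hence the world $v_j$ reached at the end of phase $j$ is entered by a $d$-edge. It survives, so $v_j\in S_y$ by Lemma~\ref{survive}.

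\emph{The clauses.} Fix $j$. Since $v_j$ is entered by a $d$-edge, some run stands at $v_j$ just after the $K_d$ of some $D_{\ell,j'}$, where $\ell\in C_{j'}$. Thus $\beta_{n+j}$ ends with $\gamma_{j'}$ followed by $d$'s. The word $\gamma_{j'}$ has $2m$ blocks. Verifier made only $2m$ moves along $\gamma_j$, so each of them added a block and $\gamma_{j'}=\gamma_j$. Hence $j'=j$.

Let $\ell$ be a literal of $x_i$. By Lemma~\ref{confine}(iii), the edge of $O_\ell$ lies on the branch and is directly followed by a $\#$-edge. So it ends at $w_k$ for some $k\le n$. There are $n+j-k$ $f$-blocks between $w_k$ and $v_j$. The run executes $K_f$ exactly $n-i+j$ times between $O_\ell$ and $D_{\ell,j}$. Hence $k\ge i$.

We have shown that every clause contains a literal $\ell$, of some variable $x_i$, such that the $L$ operator of $O_\ell$ is the last label of some $w_k$ with $k\ge i$. Apply this to the clauses $x_i\lor\neg x_i$. It gives a map $i\mapsto k(i)\ge i$ on $\{1,\ldots,n\}$. The map is injective, because a label is an occurrence in $Z$ and so determines its literal. Hence $k(i)=i$ for all $i$. So the last label of each $w_k$ belongs to a literal of $x_k$, and this literal is true by $(*)$. Every clause therefore contains a true literal, a contradiction. \qed
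\end{proof}

Propositions~\ref{yes} and~\ref{no} give PSPACE-hardness, with any further agents interpreted by the identity relation. Success is in PSPACE, so Theorem~\ref{main} is proved. Since the upper bound holds for all of $\mathcal L_{\mathrm{PAL}}$, we obtain the normal form.

\begin{corollary}\label{normal}
There is a polynomial-time map that takes each formula $\psi$ of $\mathcal L_{\mathrm{PAL}}$ to a disjunction of two single terms, over one letter and $33$ agents, which is successful iff $\psi$ is.
\end{corollary}

\section{Success in $\mathcal L_{\mathrm{mterm}}$ with Two Agents}
In this section the only agents are $a$ and $b$. We use elimination of states in the manner of Pratt \cite{pratt}. The new point is that few states have to be considered.

\begin{theorem}\label{two}
Let $\phi$ be a Boolean combination of $r$ single terms over two agents, each ending in a literal, and let $n\ge2$ bound its length. Success of $\phi$ is decidable in time $n^{O(r+\log n)}$.
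\end{theorem}
\begin{proof}
In S5, the first of two adjacent operators of the same agent can be deleted. So we assume that the agents alternate in each term. Take a \emph{plain} and a \emph{starred} copy of each term and of its dual. Plain copies will be evaluated before the announcement, and starred copies after it. A \emph{position} is a suffix of one of these $4r$ copies that contains an operator. Positions of different copies are distinct, and there are at most $4n$ positions.

\emph{States.} An \emph{$i$-state} is a set of positions whose first agent is $i$. For each term with first agent $i$, it must contain exactly one of the plain copy of the term and the plain copy of its dual.

Consider a triple $(\Gamma_a,\Gamma_b,V)$ of an $a$-state, a $b$-state and a valuation of the letters of $\phi$. It \emph{accepts} the positions in $\Gamma_a\cup\Gamma_b$ and the literals true under $V$. This gives each term a truth value, and the triple is \emph{alive} if these values make $\phi$ true. It is a \emph{link} if it accepts $\psi$ whenever it accepts $K_i\psi$; for starred positions this is required only if the triple is alive.

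A family of states is \emph{saturated} if, for each member $\Gamma$ and each $L_i\psi\in\Gamma$, some link formed from the family contains $\Gamma$, accepts $\psi$, and is alive if $L_i\psi$ is starred. A link is \emph{refuting} if it is alive and, for some truth assignment to the terms that makes $\phi$ false, it accepts the starred copies of the true terms and of the duals of the false terms.

If a saturated family has a refuting link, then $\phi$ is unsuccessful. To see this, take its links as worlds, and let $R_i$ relate links with the same $i$-state. By induction on length, accepted plain positions are true. So the surviving links are exactly those that are alive. A second induction shows that the starred positions accepted by these links are true after the announcement. Thus $\phi$ is true at the refuting link before the announcement and false after it.

\emph{States from a counter-model.} Conversely, let $M,w\models\phi$ and $M|_\phi,w\not\models\phi$. A plain position with first agent $i$ is true at an $i$-class if it is true at the worlds of that class. A starred one is true at the class if the class has surviving worlds and the position is true at them in $M|_\phi$.

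We build a tree whose nodes are labelled by classes and whose edges are labelled by worlds. Begin with one edge labelled $w$, joining its $a$-class and its $b$-class. For each node, labelled by an $i$-class, and each position $L_i\psi$ true there, add an edge to a new child. Label the edge by a witness, taken in $M|_\phi$ if the position is starred. Label the child by the other agent's class of this witness. We say that the edge \emph{belongs} to the position.

Now place tokens on the tree. At every node, start a token for each whole plain copy that is true there. At the two initial nodes, do the same for the starred copies. A token with position $K_i\psi$ may cross any incident edge, provided that the edge is labelled by a surviving world if the position is starred. A token with position $L_i\psi$ descends along the edge belonging to that position. In both cases it continues with $\psi$, if $\psi$ is still a position. Tokens carry only true positions.

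Let $\Gamma(C)$ be the set of positions with which a token can reach the node $C$. These sets are states. Each edge gives a link, which is alive iff its world survives. The family is saturated, and the initial edge gives a refuting link.

\emph{These states have short descriptions.} For positions of the same copy, write $\psi\preceq\psi'$ if $\psi=X\psi'$, where $X$ has even length and no suffix of $X$ has more $L$ operators than $K$ operators. This is a partial order.

Each $\Gamma(C)$ is upward closed. Indeed, match each $L$ in $X$ with a later $K$, as one matches brackets. At a matched $K$, the token returns over the edge taken for its partner. The unmatched $K$ operators are even in number, and the token uses them to go back and forth over one edge at $C$. A starred token has a surviving edge available, namely the initial edge or the one by which it arrived.

We claim that $\Gamma(C)$ has at most $4r+1+\log_2n$ minimal elements. Set aside the longest minimal element of each copy. Let $\psi$ be any other minimal element, and let $X\psi$ be the next longer one in its copy. Both have the same first agent, so $X$ has even length. Since $X\psi\not\preceq\psi$, some suffix $X'$ of $X$ has more $L$ operators than $K$ operators. Fix a token that reaches $C$ with $\psi$, and let $E_\psi$ be the set of edges that it crossed for the $L$ operators of $X'$. Then $|E_\psi|\le n$. The sets $E_\psi$ are pairwise disjoint, because their edges belong to different positions.

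For a node $D$, consider the path that descends to $D$ from an initial node. Let $\Phi(D)$ be the maximum, over all final segments of this path, of the number of edges in $E_\psi$ minus the number of other edges. The empty segment is allowed, so $\Phi\ge0$. While the token executes $X'$, each $L$ step raises $\Phi$ by one, and each $K$ step lowers it by at most one. Hence $\Phi(C)>0$. So the edges of $E_\psi$ form a strict majority in some final segment of the path to $C$.

Choose such a segment for each $\psi$, and order these segments by increasing length. Let $e_k$ be the number of majority edges in the $k$th segment. This segment contains all the earlier ones, so $e_k>e_1+\ldots+e_{k-1}$. Therefore $2^{k-1}\le e_k\le n$, which proves the claim.

\emph{The algorithm.} List all states that are upward closures of at most $4r+1+\log_2n$ positions. There are $n^{O(r+\log n)}$ of them. Repeatedly delete states that violate the saturation condition, and then look for a refuting link. No member of a saturated subfamily is ever deleted, so the procedure is correct. There are at most $2^r$ valuations and $2^r$ truth assignments to the terms, so it runs in the stated time. \qed
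\end{proof}

Without a bound on the number of terms, two agents are enough for hardness.

\begin{proposition}\label{many}
With two agents, success of Boolean combinations of single terms ending in literals is PSPACE-complete.
\end{proposition}
\begin{proof}
Satisfiability in two-agent S5 is PSPACE-complete \cite{HM}. Let $\chi$ be an epistemic formula in negation normal form, of modal depth $D$. Take fresh letters $p$ and $q_\psi,q'_\psi,q''_\psi$ for its subformulas $\psi$. Let $\delta$ be the conjunction of the following formulas:
\begin{itemize}
\item $q_\psi\to\psi$, if $\psi$ is a literal;
\item $q_\psi\to(q_{\psi_1}\star q_{\psi_2})$, if $\psi=\psi_1\star\psi_2$ with $\star\in\{\land,\lor\}$;
\item $q_\psi\to K_iq_{\psi_1}$, if $\psi=K_i\psi_1$;
\item $q_\psi\to K_iq'_\psi$ and $(q'_\psi\land q''_\psi)\to q_{\psi_1}$, if $\psi=L_i\psi_1$.
\end{itemize}
Let $\eta$ be the conjunction of the terms $K_{(ab)^D}L_iq''_\psi$ over all subformulas $\psi=L_i\psi_1$. Put
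\[\phi=p\land\delta\land(L_a\neg p\lor\neg q_\chi\lor\neg\eta).\]
The formula $p\land\delta$ is preserved in submodels, so it holds throughout any $M|_\phi$. Suppose that $\eta$ holds at $w$ in $M|_\phi$. By induction on subformulas, $q_\psi$ implies $\psi$ at all worlds within $D-\mathrm{depth}(\psi)$ moves of $w$. So $q_\chi\land\eta$ implies $\chi$ in $M|_\phi$. If $\chi$ is unsatisfiable, $\phi$ is therefore successful.

Now let $M,w\models\chi$. Make $p$ true everywhere and interpret $q_\psi$ as $\psi$. For $\psi=L_i\psi_1$, interpret $q'_\psi$ as $\psi$ and $q''_\psi$ as $\psi\to\psi_1$. Then $\delta$ and $\eta$ hold everywhere. Give each world a duplicate in the same classes, differing only in that $p$ is false. The announcement of $\phi$ deletes exactly the duplicates, after which $\phi$ is false at $w$. \qed
\end{proof}

\section{Other Results}
The first result shows that the formulas of Theorem~\ref{main} are easy to reason about as long as they are not announced.

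\begin{proposition}\label{valid}
For any number of agents, validity in $\mathcal L_{\mathrm{2term}}$ is decidable in polynomial time.
\end{proposition}
\begin{proof}
We must decide whether a formula $Xp\land Y\neg p$ is satisfiable. Form the tree whose labels are the occurrences of $L$ operators in $X$ and $Y$, and define runs of $X$ and of $Y$ as in Section 3.3. If no complete run of $X$ ends at the same world as a complete run of $Y$, make $p$ true exactly at the ends of the former. The root then satisfies the formula.

Conversely, let the formula hold at $M,w$. Map the root to $w$. Map a child $vo$ to a witness for the suffix beginning at $o$, if that suffix holds at the image of $v$, and to the image of $v$ otherwise. This map preserves the relations. So complete runs of $X$ end over worlds satisfying $p$, and complete runs of $Y$ over worlds satisfying $\neg p$.

A run is a computation of a pushdown system whose stack is the branch. The stacks reachable in a given control state of such a system form a regular language, and a finite automaton for it is computable in polynomial time \cite{EHRS}. It remains to test two such languages for disjointness. \qed
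\end{proof}

The second result rules out the stronger kind of normal form considered in \cite{SS}.

\begin{proposition}\label{noequiv}
With at least two agents, the successful formula $p\land\big(K_ap\lor L_a(\neg p\land L_bK_ap)\big)$ is not equivalent to any formula of $\mathcal L_{\mathrm{mterm}}$.
\end{proposition}
\begin{proof}
The formula is successful because $p$ holds everywhere after its announcement. Take six worlds, with $a$-classes $\{1,2,6\},\{3,4\},\{5\}$ and $b$-classes $\{2,3\},\{1,4,5\},\{6\}$. Other agents have the identity relation, so their operators can be deleted. Other letters are false everywhere. Let $p$ hold at $1,3,5,6$ in $M$ and at $2,4,5,6$ in $M'$.

Each $a$-class and each $b$-class contains the same set of valuations in both models. So a term with one operator has the same extension in both, and by induction so does every longer term. The valuation at $6$ is also the same. Hence $M,6$ and $M',6$ agree on $\mathcal L_{\mathrm{mterm}}$. The given formula is false at $M,6$ and true at $M',6$. \qed
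\end{proof}

\section{Discussion and Conclusion}
For the language without common knowledge, the first step of the plan in \cite{SS} is now settled. An equivalent normal form of single terms does not exist, but a success-preserving one does, and with 33 agents it needs only two terms. The second step is therefore as hard as the original decision problem. In particular, no criterion that can be checked in polynomial time describes the successful disjunctions of two terms over 33 agents, unless $\mathrm{P}=\mathrm{PSPACE}$.

Three questions remain. We have not determined the complexity of the two-term problem for 3 to 32 agents, and we have not tried to minimize the constant 33. We do not know whether the two-agent problem with a fixed number of terms is in polynomial time. Finally, our reduction uses the fact that either disjunct alone makes a world survive, so it does not settle the complexity of conjunctions of two terms.

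\section{Appendix}
We prove Lemma~\ref{schedule}. Schedules are built by substituting one word into another. This multiplies the numbers of players, and it lets us code many letters by pairs from a smaller alphabet. The coding introduces small errors, so the induction uses a property that tolerates them.

\begin{definition}[\textbf{Safe pattern}]
A pattern over $\Delta$ is a word over $\Delta\cup\{*\}$ in which each position is owned by one player. The positions carrying $*$ are slots. A position not owned by $i$ is foreign to $i$. A window of $i$ is an interval that ends at a slot foreign to $i$ and extends as far left as possible without containing a slot owned by $i$.

An $\varepsilon$-cancellation of this window assigns a weight $\mu(s,t)\ge0$ to all positions $s\le t$ of the window with $s$ owned by $i$. We call $(s,t)$ an arc if its weight is positive. An arc is regular if $t$ is foreign to $i$ and carries the same letter as $s$. We require:
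\begin{enumerate}[(C1)]
\item the arcs from each $s$ have total weight $1$;
\item there are no arcs $(s,t)$ and $(s',t')$ with $s<s'<t<t'$;
\item the irregular arcs into each $t$ have total weight at most $\varepsilon$.
\end{enumerate}
The pattern is $\varepsilon$-safe if no window of any player has an $\varepsilon$-cancellation.
\end{definition}

Let $\mathcal O$ and $\mathcal I$ be patterns over $\Delta_{\mathcal O}$ and $\Delta_{\mathcal I}$. Assign to the letters of $\Delta_{\mathcal O}$ distinct two-element subsets, their \emph{codes}, of an alphabet $\Delta'$ disjoint from $\Delta_{\mathcal I}$. The pattern $\mathcal O[\mathcal I]$ over $\Delta'\cup\Delta_{\mathcal I}$ is defined as follows. Each position of $\mathcal O$, say with owner $i$, is replaced by a copy of $\mathcal I$, in which each owner $i'$ becomes $(i,i')$. We call this copy the \emph{cell} of the position, and say that it is owned by $i$. If the position carries a letter $\xi$, each slot in its cell is replaced by a \emph{couple}: two positions with the owner of that slot, carrying the two letters of the code of $\xi$. If the position is a slot, the slots in its cell remain slots.

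\begin{lemma}\label{compose}
Let $\mathcal O$ and $\mathcal I$ be $\varepsilon_0$-safe. Suppose that $\mathcal I$ has length $\lambda$ and that each of its players owns exactly $R\ge1$ slots. If $2\varepsilon\le\varepsilon_0$ and $(2\lambda\varepsilon+1)/R\le\varepsilon_0$, then $\mathcal O[\mathcal I]$ is $\varepsilon$-safe.
\end{lemma}
\begin{proof}
Suppose that $\mu$ is an $\varepsilon$-cancellation of a window $J$ of $(i,i')$. We first observe:
\begin{quote}
$(\dagger)$ If $J'\subseteq J$ is the copy, in a cell owned by $i$, of a window of $i'$ in $\mathcal I$, then some arc starts in $J'$ and ends beyond $J'$.
\end{quote}
Otherwise, merging each couple in $J'$ back into a slot would give a $2\varepsilon$-cancellation in $\mathcal I$.

The window $J$ ends in the cell of a slot $E$ of $\mathcal O$. If $i$ owned $E$, a final part of $J$ would contradict $(\dagger)$. So $E$ ends a window $J_{\mathcal O}$ of $i$. The cells of all earlier positions of $J_{\mathcal O}$ lie in $J$. We construct an $\varepsilon_0$-cancellation $\nu$ of $J_{\mathcal O}$, which is a contradiction. By an \emph{own couple} we mean a couple in these cells that is owned by $(i,i')$.

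A regular arc from an own couple must end in a cell foreign to $i$. Suppose instead that it ends in a cell owned by $i$. It then ends in a couple foreign to $(i,i')$. Let $J'$ be the copy of the window of $i'$ that ends with this couple. Since $J'$ contains no own couple, the arc starts before $J'$. By (C2), all arcs that start in $J'$ end in $J'$, contrary to $(\dagger)$.

Let $s\in J_{\mathcal O}$ be owned by $i$ and carry the letter $\xi$. Its cell contains $R$ own couples. Suppose that a regular arc from one of them ends in the cell of a position $t$ that also carries $\xi$. Then choose one such $t$ and put $\nu(s,t)=1$. This arc is regular by the previous paragraph. If there is no such $t$, each of the $R$ couples contributes weight $1/R$ to $\nu(s,\cdot)$ as follows.
\begin{enumerate}[(A)]
\item If one of its two positions has only irregular arcs, choose such a position. Divide the weight among the cells in proportion to the weights of its arcs.
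\item Otherwise choose a regular arc from each of its two positions. These arcs end in different cells, since a cell containing both letters of the code of $\xi$ comes from a position carrying $\xi$. Give the weight to the earlier cell.
\end{enumerate}
Condition (C1) is clear. Every arc of $\nu$ comes from an arc of $\mu$ between the corresponding cells, so (C2) holds.

For (C3), a cell has at most $2\lambda$ positions, so it receives at most $2\lambda\varepsilon/R$ under (A). It receives weight from at most one couple under (B). Indeed, two such couples would both precede the cell. The arc from the first into the cell and the arc from the second past the cell would violate (C2). So the irregular weight into any position is at most $(2\lambda\varepsilon+1)/R\le\varepsilon_0$. \qed
\end{proof}

Put $k_{-1}=0$ and $k_j=17\cdot2^j$ for $j\ge0$.

\begin{lemma}\label{patterns}
For every $j\ge-1$ and every $\delta\in\{1,2,4,\ldots\}$, there is a $16^{-\delta}$-safe pattern $\mathcal P(j,\delta)$ over $k_j$ letters with the following properties. Each player owns exactly $32^\delta$ slots, the length is at most $256^\delta/2$, and the number of players is at least $2^{\delta(1-(2/3)^{j+1})}$.
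\end{lemma}
\begin{proof}
For $j=-1$, take one player and $32^\delta$ slots. This pattern has no windows.

For $j\ge0$ and $\delta=1$, take two players and the word $(\xi_2\,{*}_1\,\zeta_1\,{*}_2)^{32}$, where $\xi,\zeta$ are letters and the subscripts show the owners. Its length is $128$. Every window consists of an own letter followed by a slot. So one of these two positions must receive irregular weight at least $1/2$, and the pattern is $1/16$-safe.

For $j\ge0$, define
\[\mathcal P(j,2\delta)=\mathcal P(j+2,\delta)\,[\,\mathcal P(j-1,\delta)\,].\]
We have $k_j-k_{j-1}$ letters available for codes, and we need $k_{j+2}$ codes. For $j=0$ there are $\binom{17}{2}\ge68$. For $j\ge1$ there are $\binom{k_{j-1}}{2}\ge8k_{j-1}=k_{j+2}$.

Lemma~\ref{compose} applies with $\varepsilon_0=16^{-\delta}$ and $\varepsilon=256^{-\delta}$, because $2\varepsilon\le\varepsilon_0$ and
\[\frac{2\lambda\varepsilon+1}{R}\le\frac{2}{32^\delta}\le16^{-\delta}.\]
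Each player owns $32^{2\delta}$ slots, and the length is at most $2(256^\delta/2)^2=256^{2\delta}/2$. The numbers of players multiply, so the binary logarithm of the new number is at least
\[\delta\Big(2-(2/3)^{j+1}\big(\tfrac49+\tfrac32\big)\Big)\ \ge\ 2\delta\big(1-(2/3)^{j+1}\big).\]
This completes the induction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{schedule}]
Let $\delta$ be the least power of two with $\delta\ge3\log_2(n+1)$. The pattern $\mathcal P(0,\delta)$ uses at most $17$ letters, has at least $n+1$ players, and has length at most $(n+1)^{48}$. The recursion above computes it in polynomial time.

Consider the word before its first slot, and any player other than the owner of that slot. The word together with the slot is a window of this player. If his stack were empty after reading the word, then joining each push to its pop would give a $0$-cancellation of the window. So his final stack is not empty.

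Keep $n$ of these players, and give the positions of all the others to the owner $0$. For each player kept, also give to $0$ those of his positions that precede the bottom letter of his final stack. His stack was empty when that letter was pushed, so its later history does not change. The other players are not affected. Now no player pops the first letter that he pushes. Number the players in the order of their first positions, and delete everything before the first position of player $1$. The result is a schedule. \qed
\end{proof}

\end{document}
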